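# Characterizing Online and Offline Reinforcement Learnability via Approximate Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with an arbitrary Bellman-complete value class is sample-efficient when the dynamics are *coverable*, meaning that one measure of small mass dominates the occupancy measures of all policies. We determine how far this assumption can be weakened. Let $C(\epsilon)$ be the least mass of a measure that dominates every occupancy measure up to additive error $\epsilon$. We show that a family of dynamics admits polynomial sample complexity for all complete classes if and only if $C(\epsilon)$ is polynomially bounded, or equivalently, its $L_q$-coverability is polynomially bounded for some $q>1$. The same condition characterizes online learning with unknown dynamics, offline learning from the best data distribution, and learning with a simulator and known dynamics.

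The characterization is quantitative and holds for each transition model separately. For any dynamics with horizon $H$ and atomless state distributions, and any $D$ above a logarithmic threshold, the minimax regret over classes of size $e^D$ is $\inf_\epsilon\{\sqrt{C(\epsilon)DT}+\epsilon T\}$ up to a factor $O(H\sqrt{\ln T})$. One algorithm attains this bound without knowing the dynamics. We prove an analogous formula for offline learning and obtain the optimal regret exponent $q/(2q-1)$ under $L_q$-coverability.

## 1 Introduction

A basic aim of reinforcement learning theory is to explain when function approximation makes large state spaces tractable. In supervised learning, a class of $m$ predictors can be learned from a number of samples logarithmic in $m$, whatever the input distribution. In reinforcement learning this fails. If a reward is hidden at one of the $m$ leaves of a deterministic tree, there are only $m$ candidate value functions, yet finding the reward takes order $m$ episodes [KAL16, CJ19]. Any guarantee for arbitrary value classes must therefore restrict the dynamics.

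In offline learning, the classical restriction is *concentrability*: the data distribution should dominate the occupancy measure of every policy [MS08, CJ19]. Xie, Foster, Bai, Jiang and Kakade [XFB+23] showed that the mere existence of such a distribution, which they call *coverability*, suffices for online learning. For every Bellman-complete class of size $m$, the algorithm GOLF [JLM21] has regret $\widetilde O(H\sqrt{C_{\rm cov}T\ln m})$.

The same work asked whether weaker notions of coverage suffice, and showed that two natural candidates from offline learning do not. Later work gave sufficient conditions based on moments of density ratios, partial coverage, or clipped ratios [LVC23, AFK24]. These results do not say where the weakening must stop. Lower bounds for trees or contextual bandits [KAL16, ADK+12] show only that *some* poorly covered dynamics are hard. This leaves the following question.

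> *Which condition on the dynamics is necessary and sufficient for sample-efficient learning with every Bellman-complete class, and is it the same online and offline?*

### 1.1 Our Contribution

We answer this question using *approximate coverability*. For dynamics $P$, let $C_P(\epsilon)$ be the least mass needed, in the worst layer, for a measure $\mu$ to satisfy
$$d^\pi_h(B)\le \mu(B)+\epsilon\qquad\text{for all policies }\pi\text{ and measurable sets }B,$$
where $d_h^\pi$ is the occupancy measure of $\pi$. Ordinary coverability is $C_P(0)$.

Our main result (Theorem 3) is that a polynomial bound on $C_P(\epsilon)$ is necessary and sufficient. Necessity holds for learners who know the dynamics, have a simulator, and may use a number of samples that grows as $m^{0.99}$. Hence any polynomial saving over the size of the class, in this favorable model, already implies online learning with unknown dynamics and polylogarithmic dependence on $m$.

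We then determine the rates. For *every* $P$, the function $C_P$ gives the minimax regret up to the horizon and logarithmic factors (Theorems 4 and 5). This holds for classes of polynomial size in general, and for all larger sizes when the states are atomless. The optimal offline sample complexity is governed in the same sense by $\sup_{\rho\ge\epsilon}\rho\,C_P(\rho)$ (Theorems 8 and 9).

The online upper bound is a short extension of the analysis in [XFB+23]. Our main contribution is the converse. It uses a duality between dominating measures and disjoint reachable sets, which Blanchard, Shetty and Rakhlin [BSR26] developed for online classification. Their quantitative version is quadratic in the number of sets. We prove a version that loses only constants (Lemma 1). We then design rewards that charge the learner for exploring each set, however the dynamics connect the sets, and that conceal the profitable set until about $\ln m$ units of information have been spent on it.

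Other characterizations in the literature fix a different object. The decision-estimation coefficient bounds the regret for a given model class [FKQR21, FGH23], and its basic upper bounds pay for estimating the model. Spanning capacity and subsequent work fix a policy class and take the worst case over dynamics [JLR+23, OPL26]. We fix the dynamics and take the worst case over value classes.

## 2 Preliminaries

An episodic Markov decision process of horizon $H$ has standard Borel state spaces $\mathcal X_1,\dots,\mathcal X_H$ and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Write $\mathcal Z_h=\mathcal X_h\times\mathcal A$. The *dynamics* $P$ consist of the initial law and the transition kernels. The *reward model* $R$ assigns to each $z\in\mathcal Z_h$ the law of a reward $r_h\in[0,1]$, drawn independently of the next state.

Policies are Markov and may be randomized. The occupancy measure $d_h^\pi$ is the law of $z_h=(x_h,a_h)$ under $\pi$. The expected total reward is $J(\pi)$, and $J^\star=\max_\pi J(\pi)$. For a measure $\mu$ we write $|\mu|$ for its mass and $\mu(g)=\int g\,d\mu$. The symbols $\lesssim,\gtrsim$ hide universal constants.

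A *value class* is a product $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of finite sets of measurable functions $\mathcal Z_h\to[0,1]$, with $\mathcal F_{H+1}=\{0\}$. Its *size* is $m=\max_h|\mathcal F_h|$. It is *complete* for $(P,R)$ if $\mathcal T_hf'\in\mathcal F_h$ for all $h$ and $f'\in\mathcal F_{h+1}$, where
$$(\mathcal T_hf')(z)=\mathbb E\big[r_h+\max_af'(x_{h+1},a)\mid z_h=z\big].$$
By backward induction, a complete class contains the optimal value function $Q^\star$.

We consider three kinds of access.

1. **Online.** In episode $t$, the learner chooses a policy $\pi^t$ and observes its trajectory and rewards.
2. **Offline.** For each $h$, the learner receives $n$ independent tuples $(z_h,r_h,x_{h+1})$ with $z_h\sim\nu_h$.
3. **Simulator.** The learner adaptively queries arbitrary pairs $z$ and receives a reward and a next state.

The regret of an online algorithm is $\mathbb E\sum_{t\le T}(J^\star-J(\pi^t))$. We write $\mathrm{Reg}_T(P,\mathcal F)$ for the minimax regret when the learner knows $P$ and $\mathcal F$, and $R$ ranges over the reward models for which $\mathcal F$ is complete. An algorithm *$\epsilon$-learns* $\mathcal F$ if, for each such $R$, it outputs $\hat\pi$ satisfying $J^\star-J(\hat\pi)\le\epsilon$ with probability at least $0.9$.

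Let $\mathscr P$ be a family of dynamics, possibly with different horizons and spaces. Each member has a scale $s=s(P)\ge H$ on which polynomial dependence is allowed, such as $s=H$ or $s=H|\mathcal A|$. In the next two definitions, $k\ge1$ depends only on $\mathscr P$, and the guarantee must hold for all $P\in\mathscr P$, all $\epsilon\in(0,1/2]$ and all classes $\mathcal F$.

**Definition 1 (Weak learnability).** $\mathscr P$ is *weakly learnable* if, for some $k$, a learner who knows $P$ can $\epsilon$-learn $\mathcal F$ with at most $(s/\epsilon)^k m^{1-1/k}$ simulator queries.

**Definition 2 (Strong learnability).** $\mathscr P$ is *strongly online learnable* if, for some $k$, a learner who does not know $P$ can $\epsilon$-learn $\mathcal F$ with at most $(s\ln(em)/\epsilon)^k$ episodes. It is *strongly offline learnable* if the same number of samples per layer suffices, for data distributions that depend only on $P$ and $\epsilon$.

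The relevant structural conditions are the following.

**Definition 3 (Approximate coverability).** A finite measure $\mu$ on $\mathcal Z_h$ is an *$\epsilon$-cover* of layer $h$ if $d_h^\pi(B)\le\mu(B)+\epsilon$ for all $\pi$ and $B$. For $\epsilon\in[0,1]$, set
$$C_P(\epsilon)=\max_h\ \inf\{|\mu|:\mu\text{ is an }\epsilon\text{-cover of layer }h\}.$$

By the Hahn decomposition, $\mu$ is an $\epsilon$-cover exactly when $|(d_h^\pi-\mu)_+|\le\epsilon$ for all $\pi$. The function $C_P$ is non-increasing, with $C_P(1)=0$. The uniformly random policy satisfies $d_h^\pi\le|\mathcal A|^Hd_h^{\rm unif}$ for every $\pi$, so $1-\epsilon\le C_P(\epsilon)\le|\mathcal A|^H$.

**Definition 4 ($L_q$-coverability; cf. [LVC23, AFK24]).** For $q>1$, let
$$C_{P,q}=\max_h\ \inf_\mu\ \sup_\pi\Big(\int\Big(\frac{\mathrm dd_h^\pi}{\mathrm d\mu}\Big)^q\mathrm d\mu\Big)^{1/(q-1)},$$
where $\mu$ ranges over probability measures with $d_h^\pi\ll\mu$ for all $\pi$.

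Finally, $P$ is *diffuse* if, under the uniformly random policy, the state in each layer has no point mass. We set $D_0(n)=28\ln\big(nH\ln(4|\mathcal A|)\big)$.

## 3 Learnability and Approximate Coverability

We first show that if no light cover exists, then there are many disjoint reachable regions. They can be chosen to avoid one action, which will serve as a safe choice in the lower bounds.

**Lemma 1.** *Let $\epsilon\in(0,1)$. There exist a layer $h$, an action $a_0$, disjoint measurable sets $B_1,\dots,B_N\subseteq\mathcal X_h\times(\mathcal A\setminus\{a_0\})$ and policies $\pi_1,\dots,\pi_N$ such that the numbers $p_i=d_h^{\pi_i}(B_i)$ satisfy*
$$\min_i p_i\ge\frac\epsilon4,\qquad\sum_ip_i\ge\frac{C_P(\epsilon)}4.$$

In place of the greedy construction of [BSR26], we take a nearly optimal packing in which each set pays a fixed fee. The packing then defines a cover, as in the supporting-price argument for combinatorial auctions [DNS10].

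**Proof.** Fix a layer $h$ attaining $C_P(\epsilon)$. Give each finite, possibly empty, family of disjoint sets $B_i'\subseteq\mathcal Z_h$ and policies $\pi_i$ the value
$$\sum_i\big(d_h^{\pi_i}(B'_i)-\epsilon/2\big).$$
The supremum $W$ of these values is at most $|\mathcal A|^H$. Choose a family of value at least $W-\epsilon/2$. After deleting negative terms, we may assume $p_i':=d_h^{\pi_i}(B_i')\ge\epsilon/2$ for all $i$. Define
$$\mu(B)=\sum_id_h^{\pi_i}(B\cap B_i').$$

Given any $B$ and $\pi$, replace each $B_i'$ by $B_i'\setminus B$ and add the pair $(B,\pi)$. The value changes by $d_h^\pi(B)-\mu(B)-\epsilon/2$, and this change is at most $\epsilon/2$. Thus $\mu$ is an $\epsilon$-cover, and $\sum_ip_i'=|\mu|\ge C_P(\epsilon)$.

Now fix two distinct actions. For each $i$, one of them can be deleted from $B_i'$ at a loss of at most $p_i'/2$. One of the two actions, call it $a_0$, has this property for indices carrying at least half of $\s_ip_i'$. Keep those indices and put $B_i=B_i'\setminus(\mathcal X_h\times\{a_0\})$. ∎

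A polynomial bound on $C_P$ can also be expressed using one reference distribution per layer. The proof, in Appendix A, mixes covers across scales as in [BSR26].

**Lemma 2.** *For all $q>1$ and $\epsilon\in(0,1]$, we have $C_P(\epsilon)\le C_{P,q}\,\epsilon^{-1/(q-1)}$. Conversely, if $C_P(\epsilon)\le(s/\epsilon)^k$ for all $\epsilon\in(0,1/2]$, then $C_{P,q}\le4\cdot81^{k+1}s^k$ for $q=1+\frac1{2(k+1)}$.*

We can now state the characterization. Its proof uses the quantitative results of Sections 4 and 6.

**Theorem 3.** *For any family $\mathscr P$ of dynamics, the following are equivalent.*

1. *$\mathscr P$ is weakly learnable.*
2. *$\mathscr P$ is strongly offline learnable.*
3. *$\mathscr P$ is strongly online learnable.*
4. *For some $k$, $C_P(\epsilon)\le(s/\epsilon)^k$ for all $P\in\mathscr P$ and $\epsilon\in(0,1/2]$.*
5. *For some $q>1$ and some $k$, $C_{P,q}\le(2s)^k$ for all $P\in\mathscr P$.*

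**Proof.** Since $s/\epsilon\ge2$, constant factors can be absorbed by increasing $k$.

**(2) ⇒ (1) and (3) ⇒ (1).** A learner who knows $P$ can generate one episode, or one offline sample per layer, with $H\le s$ queries. Moreover, $\ln^k(em)=O_k(\sqrt m)$.

**(1) ⇒ (4).** Fix $\rho\in(0,1/2]$. Let $\epsilon=\rho/160$ and $n=\lfloor c\rho C_P(\rho)/\epsilon^2\rfloor$, with $c$ from Theorem 9. If $n\ge1$, that theorem gives a class of size at most $26n$ that cannot be $\epsilon$-learned with $n$ queries. Hence $n<(s/\epsilon)^k(26n)^{1-1/k}$. In all cases $n\le26^k(s/\epsilon)^{k^2}$, and (4) follows from $C_P(\rho)\le(n+1)\epsilon^2/(c\rho)$.

**(4) ⇒ (2).** Apply Theorem 8, in which $G_P\le C_P$.

**(4) ⇒ (3).** Evaluate the infimum in Theorem 4 at a small constant times $\epsilon/H$. The regret is at most $\epsilon T/10$ for some $T$ polynomial in $s$, $1/\epsilon$ and $\ln(em)$. Output one of $\pi^1,\dots,\pi^T$ uniformly at random and apply Markov's inequality.

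**(4) ⇔ (5).** This is Lemma 2. ∎

## 4 A Universal Algorithm

We next show that one algorithm adapts to the whole function $C_P$. Define
$$\mathfrak R_P(T,D)=\inf_{\epsilon\in[0,1]}\Big\{\sqrt{C_P(\epsilon)DT}+\epsilon T\Big\}.$$
For $D>0$ we have $0<\mathfrak R_P(T,D)\le T$. Also, $\mathfrak R_P(T,\gamma D)\le\sqrt\gamma\,\mathfrak R_P(T,D)$ for $\gamma\ge1$.

The algorithm is GOLF [JLM21], with an empirical average to handle the unknown initial law. For $g\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, let
$$L_h^t(g,f')=\sum_{\tau<t}\Big(g(z_h^\tau)-r_h^\tau-\max_af'(x^\tau_{h+1},a)\Big)^2.$$
With $\beta=64\ln(2mTH)$, form the confidence set
$$\mathcal F^t=\Big\{f\in\mathcal F:\ L_h^t(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}L_h^t(g,f_{h+1})+\beta\ \text{ for all }h\Big\}.$$
This set is nonempty, since one can minimize backward in $h$. In episode $t$, choose $f^t\in\mathcal F^t$ maximizing $\sum_{\tau<t}\max_af_1(x_1^\tau,a)$ and play its greedy policy.

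**Theorem 4.** *For every $(P,R)$ and every complete class of size $m$, the regret of this algorithm is*
$$\lesssim H\cdot\mathfrak R_P\big(T,\ \ln(2mTH)\ln(2T)\big).$$

The proof, in Appendix B, applies the potential argument of [XFB+23] to the part of each occupancy measure that lies below an $\epsilon$-cover. The remainder costs at most $\epsilon$ per layer and episode. Neither the cover nor $\epsilon$ is used by the algorithm.

## 5 Dynamics-dependent regret bounds

A learner who knows $P$ might hope to do better by finding a policy that explores many regions at once. The next result shows that this gains at most the horizon and logarithmic factors.

**Theorem 5.** *Let $P$ be any dynamics and let $T\ge1$.*

*(a) Some class $\mathcal F$ of size at most $201T$ satisfies $\mathrm{Reg}_T(P,\mathcal F)\gtrsim\mathfrak R_P(T,1)$.*

*(b) If $P$ is diffuse and $D\ge D_0(T)$, some class $\mathcal F$ of size at most $e^D$ satisfies $\mathrm{Reg}_T(P,\mathcal F)\gtrsim\mathfrak R_P(T,D)$.*

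We outline the proof, which is in Appendix C. In a baseline reward model, visiting the set $B_i$ from Lemma 1 costs $\Delta_i\propto1/p_i$ relative to the safe action. An alternative model makes part of one set profitable. Testing $B_i$ takes order $\Delta_i^{-2}$ visits, so testing every set costs order $\sum_i\Delta_i^{-1}\propto\sum_ip_i$, regardless of the policies used.

For part (b), the profitable part of $B_i$ is determined by one of $e^{D/2}$ sign patterns. Their mixture is indistinguishable from the baseline until order $D\Delta_i^{-2}$ visits have been made. The construction uses at most $e^D$ models, so the lower bound also applies to model-based learners.

Theorems 4 and 5 immediately give matching bounds.

**Corollary 6.** *For every $P$,*
$$\mathfrak R_P(T,1)\ \lesssim\sup_{\mathcal F:\ m\le201T}\mathrm{Reg}_T(P,\mathcal F)\ \lesssim\ H\ln(2TH)\,\mathfrak R_P(T,1).$$
*For every diffuse $P$ and every $D\ge D_0(T)$,*
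$$\mathfrak R_P(T,D)\ \lesssim\sup_{\mathcal F:\ m\le e^D}\mathrm{Reg}_T(P,\mathcal F)\ \lesssim\ H\sqrt{\ln(2T)}\,\mathfrak R_P(T,D).$$

Some richness of the states is needed for the second statement. On a finite state space, tabular algorithms have sublinear regret bounds that do not depend on $D$.

As an application, we obtain the optimal rate under each moment condition.

**Corollary 7.** *Fix $q\in(1,\infty)$. Every $P$ satisfies*
$$\mathfrak R_P(T,D)\le2\,(C_{P,q}D)^{\frac{q-1}{2q-1}}\,T^{\frac q{2q-1}}.$$
*Conversely, let $T\ge2$ and let $K\le T$ be a power of two. There is a diffuse $P$ with two actions, horizon $O_q(\ln T)$ and $C_{P,q}=O_q(K)$ such that, for $1\le D\le T/K$,*
$$\mathfrak R_P(T,D)=\Omega_q\Big((KD)^{\frac{q-1}{2q-1}}\,T^{\frac q{2q-1}}\Big).$$

Thus bounded second moments give regret $T^{2/3}$, and no finite moment by itself gives $\sqrt T$.

## 6 Offline Data and Simulators

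An offline distribution can put substantial mass on states that policies rarely reach. The corresponding complexity is
$$G_P(\epsilon)=\sup_{\rho\in[\epsilon,1]}\rho\,C_P(\rho),\qquad\text{which satisfies}\qquad\epsilon\,C_P(\epsilon)\le G_P(\epsilon)\le C_P(\epsilon).\tag{1}$$

**Theorem 8.** *For every $P$ and $\epsilon\in(0,1]$, there are data distributions from which fitted Q-iteration $\epsilon$-learns every class of size $m$, using*
$$n\lesssim\frac{H^2\,G_P(\epsilon/4H)\,\ln(2mH)}{\epsilon^2}\,\ln^2\frac{4H}\epsilon$$
*samples per layer.*

**Theorem 9.** *There is a universal $c>0$ such that the following holds for all $P$, $n\ge1$ and $\epsilon\in(0,1/160)$, even when the learner knows $P$.*

*(a) If $n\le c\,G_P(160\epsilon)/\epsilon^2$, some class of size at most $26n$ cannot be $\epsilon$-learned with $n$ simulator queries.*

*(b) Suppose $P$ is diffuse, $D\ge D_0(n)$ and $n\le c\,D\,G_P(160\epsilon)/\epsilon^2$. For any data distributions, some class of size at most $e^D$ cannot be $\epsilon$-learned from $n$ offline samples per layer.*

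Ignore logarithms and factors of $H$, including those that rescale the accuracy. For diffuse dynamics, reaching average regret $\epsilon$ then takes $C_P(\epsilon)D/\epsilon^2$ episodes, while the best offline design needs $G_P(\epsilon)D/\epsilon^2$ samples. By (1), the ratio is at most $1/\epsilon$. This ratio occurs even if the online learner is judged only by its final policy.

**Proposition 10.** *For $\epsilon\in(0,1/40]$, there are dynamics of horizon $O(\ln(1/\epsilon))$ for which every class can be $\epsilon$-learned offline from $\widetilde O(\epsilon^{-2}\ln(2m))$ samples. For these dynamics, some class of size $O(\epsilon^{-2})$ requires $\Omega(\epsilon^{-3})$ online episodes.*

The proofs are in Appendix D.

## 7 Discussion

Approximate coverability is the weakest condition on the dynamics that permits efficient learning with all Bellman-complete classes. At the level of polynomial sample complexity, neither a simulator nor knowledge of the dynamics relaxes it. The quantifier over all classes matters: a particular class, such as a linear one, can be learnable under dynamics with poor coverage.

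Three quantitative gaps remain. Our bounds do not determine the exact dependence on $H$. For dynamics with atoms, and for simulator access, they do not determine the dependence on $\ln m$ for large classes. Finally, they locate the online cost of finding an $\epsilon$-optimal policy only between the simulator complexity and the time needed to reach average regret of order $\epsilon$.

## Appendix A. Proofs from Section 3

**Proof of Lemma 2.** Fix a layer and $C'>C_{P,q}$. There is a probability measure $\mu$ under which every occupancy density $w$ satisfies $\mu(w^q)\le (C')^{q-1}$. For $K=C'\epsilon^{-1/(q-1)}$,
$$\mu\big((w-K)_+\big)\le\mu(w^q)/K^{q-1}\le\epsilon.$$
So $K\mu$ is an $\epsilon$-cover. Letting $C'\downarrow C_{P,q}$ proves the first claim.

For the converse, choose for each $j\ge1$ a $2^{-j}$-cover $\mu_j$ with $0<|\mu_j|\le2(2^js)^k$. Put
$$\mu=\sum_{j\ge1}2^{-j}\mu_j/|\mu_j|,\qquad K_j=2s^k2^{(k+1)j}.$$
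Every occupancy measure $d$ satisfies $d(B)\le2^{-j}+K_j\mu(B)$ for all $j$, so it has a density $w$ with respect to $\mu$. For $B=\{w>2K_j\}$ we have $K_j\mu(B)\le d(B)/2$, and hence $d(B)\le2^{1-j}$. Our choice of $q$ gives $(2K_j)^{q-1}=(4s^k)^{q-1}2^{j/2}$. Therefore
$$\mu(w^q)=d(w^{q-1})\le(4s^k)^{q-1}\Big(\sqrt2+\sum_{j\ge1}2^{(j+1)/2}\,2^{1-j}\Big)\le9\,(4s^k)^{q-1}.$$
Raise both sides to the power $1/(q-1)=2(k+1)$. ∎

## Appendix B. Proofs from Section 4

For $f\in\mathcal F$, write $\mathcal E_h^f=f_h-\mathcal T_hf_{h+1}$ and $v(f)=\mathbb E\max_af_1(x_1,a)$. Completeness gives $|\mathcal E_h^f|\le1$. Using $f_h(z_h)\le\max_af_h(x_h,a)$ and telescoping yields the standard inequality (see [XJ20])
$$\sum_hd_h^\pi(\mathcal E_h^f)\le v(f)-J(\pi),\quad\text{with equality if }\pi\text{ is greedy for }f.\tag{2}$$

We use Freedman's inequality in the following form [BLL+11]. If $Z_1,\dots,Z_n$ are martingale differences bounded above by $u$, and $0<\eta\le1/u$, then with probability at least $1-\delta$,
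$$\sum_\tau Z_\tau\le\eta\sum_\tau\mathbb E[Z_\tau^2\mid\text{past}]+\frac{\ln(1/\delta)}\eta.$$
Its consequence for least squares is standard [JLM21].

**Lemma 11.** *Fix $t$, $h$, $g\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. With probability at least $1-\delta$,*
$$L_h^t(g,f')-L_h^t(\mathcal T_hf',f')\ge\frac12\sum_{\tau<t}d_h^{\pi^\tau}\big((g-\mathcal T_hf')^2\big)-32\ln(1/\delta).$$
*The same holds for offline data, with $\nu_h$ in place of $d_h^{\pi^\tau}$.*

**Proof.** Let $\bar g=\mathcal T_hf'$ and $y_\tau=r_h^\tau+\max_af'(x_{h+1}^\tau,a)\in[0,2]$. The left side is the sum of
$$W_\tau=(g-\bar g)(z_h^\tau)\,\big((g+\bar g)(z_h^\tau)-2y_\tau\big).$$
Conditionally on the past, $W_\tau$ has mean $e_\tau=d_h^{\pi^\tau}((g-\bar g)^2)$ and second moment at most $16e_\tau$. Also $|W_\tau|\le4$. Apply Freedman's inequality to $e_\tau-W_\tau\le5$ with $\eta=1/32$. ∎

**Lemma 12.** *Let $d_1,\dots,d_T$ be probability measures with $|(d_t-\mu)_+|\le\epsilon$. Let $g_t$ take values in $[0,1]$ and satisfy $\sum_{\tau<t}d_\tau(g_t^2)\le4\beta$. Then*
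$$\sum_td_t(g_t)\le\epsilon T+2\sqrt{|\mu|T}+\sqrt{8|\mu|\beta T\ln T}.$$

**Proof.** We may assume $|\mu|\le T$, since otherwise the right side exceeds $T$. Write $d_t\wedge\mu=w_t\mu$ with $0\le w_t\le1$, and let $S_t=\sum_{\tau<t}w_\tau$. Then $d_t(g_t)\le\epsilon+\mu(g_tw_t)$.

Pointwise, $\sum_tw_t\mathbf 1[S_t<1]\le2$. These terms therefore contribute at most $2|\mu|\le2\sqrt{|\mu|T}$.

When $S_t\ge1$, we have $w_t^2/S_t\le w_t/S_t\le2\ln(S_{t+1}/S_t)$. By Cauchy–Schwarz and telescoping, the remaining terms contribute at most
$$\Big(\sum_t\mu(g_t^2S_t)\Big)^{1/2}\Big(\sum_t\mu\Big(\frac{w_t^2}{S_t}\mathbf 1[S_t\ge1]\Big)\Big)^{1/2}\le\sqrt{4\beta T}\,\sqrt{2|\mu|\ln T}.\qquad∎$$

**Proof of Theorem 4.** Apply Lemma 11 with $\delta=1/(m^2T^2H)$, so that $32\ln(1/\delta)\le\beta$. By a union bound, with probability at least $1-1/T$ we have, for all $t$ and $h$,
$$Q^\star\in\mathcal F^t,\qquad\sum_{\tau<t}d_h^{\pi^\tau}\big((\mathcal E_h^{f^t})^2\big)\le4\beta.$$
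The first statement takes $f'=Q^\star_{h+1}$. The second uses $\mathcal T_hf^t_{h+1}\in\mathcal F_h$ in the definition of $\mathcal F^t$.

The initial states are i.i.d. By Hoeffding's inequality, with probability at least $1-1/T$, the empirical average of $\max_af_1(x_1^\tau,a)$ over $\tau<t$ is within $\sqrt{\beta/t}$ of $v(f)$ for all $f$ and $2\le t\le T$. On both events,
$$J^\star\le v(f^t)+2\sqrt{\beta/t}.$$
This also holds trivially for $t=1$.

Now use (2), and apply Lemma 12 in each layer with $g_t=|\mathcal E_h^{f^t}|$. For every $\epsilon$, the regret is
$$\lesssim1+\sqrt{\beta T}+H\Big(\epsilon T+\sqrt{C_P(\epsilon)\beta T\ln(2T)}\Big).$$
If $\epsilon\le1/2$, then $C_P(\epsilon)\ge1/2$ and the last term absorbs the first two. If $\epsilon>1/2$, the regret is at most $T\le2\epsilon T$. Take the infimum over $\epsilon$. ∎

## Appendix C. Proofs from Section 5

### C.1 The hard instances

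The construction adapts the bandit instances of [MT04]. Fix a layer $h$, an action $a_0$, disjoint sets $B_1,\dots,B_N\subseteq\mathcal X_h\times(\mathcal A\setminus\{a_0\})$, and policies $\pi_i$ with $p_i=d_h^{\pi_i}(B_i)>0$. Choose $\xi>0$ such that
$$\Delta_i:=\xi/p_i\le1/8\quad\text{for all }i.$$
Let $\sigma_1,\dots,\sigma_M:\mathcal X_h\to\{\pm1\}$ be measurable. For each $(i,j)$, choose $\sigma_{ij}\in\{\sigma_j,-\sigma_j\}$ such that $d_h^{\pi_i}(B_i\cap\{\sigma_{ij}=1\})\ge p_i/2$.

We define $NM+1$ reward models. Rewards vanish outside layer $h$. In layer $h$ they are Bernoulli, with mean
$$\bar r_0=\frac12-\sum_i\Delta_i\mathbf 1_{B_i}\qquad\text{or}\qquad\bar r_{ij}=\bar r_0+2\Delta_i\sigma_{ij}\mathbf 1_{B_i}.$$

In each layer, let $\mathcal F$ consist of the optimal value functions of these models. This class has size at most $NM+1$ and is complete for every one of the models. Indeed, after layer $h$ all functions vanish. In layer $h$, the backup of zero is the mean reward of the true model. Before layer $h$, the Bellman operator is common to all models, so it maps each optimal value function to its predecessor.

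Under the baseline, playing $a_0$ in layer $h$ is optimal. Thus
$$J_0^\star-J_0(\pi)=\sum_i\Delta_i\,d_h^\pi(B_i).\tag{3}$$
Under model $(i,j)$, follow $\pi_i$, but in layer $h$ replace its action by $a_0$ unless the resulting pair lies in $B_i\cap\{\sigma_{ij}=1\}$. This policy earns at least $1/2+\xi/2$. Since $\bar r_{ij}\le1/2+\Delta_i\mathbf 1_{B_i}$,
$$J_{ij}^\star-J_{ij}(\pi)\ge\xi/2-\Delta_i\,d_h^\pi(B_i).\tag{4}$$

Consider an interaction of $n$ rounds. A round is an episode, a simulator query, or one offline sample from each layer. It reveals the reward of at most one pair in $\mathcal Z_h$, denoted $z_t=(x_t,a_t)$. All other variables have the same conditional law in every model. Let $n_i$ count the rounds with $z_t\in B_i$. We use two versions of the construction, each with a parameter $b$.

- **Plain version.** Take $M=1$, $\sigma_1\equiv1$ and $b=1/400$.
- **Coded version.** Suppose $\lambda$ is an atomless probability measure on $\mathcal X_h$ such that, for all $i$ and $t$,
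$$\mathbb P_0(x_t\in\cdot\,,\ z_t\in B_i\mid\text{previous rounds})\le\Lambda\lambda(\cdot),\qquad\Lambda:=|\mathcal A|^H.\tag{5}$$
For $D\ge D_0(n)$, take $M=\lceil e^{D/2}\rceil$ and $b=(\ln M)/36$. Choose the $\sigma_j$ to be independent uniform signs under $\lambda$, by partitioning $\mathcal X_h$ into $2^M$ sets of equal measure.

In the coded version, the definition of $D_0$ ensures
$$\sqrt M\ge32n^2\ln(4\Lambda),\qquad b\ge D/72\ge1/400,\qquad200nM+1\le e^D.\tag{6}$$

The next lemma says that $b/\Delta_i^2$ visits do not suffice to test $B_i$. As in extractor-based lower bounds [GRT18], the reason is that a posterior of small $\ell_2$ norm cannot predict a fresh sign.

**Lemma 13.** *In either version, for every $i$ and every event $E\subseteq\{n_i\le b/\Delta_i^2\}$, some $j$ satisfies $\mathbb P_{ij}(E)\ge\mathbb P_0(E)-1/4$.*

**Proof.** Let $u=1/2-\Delta_i\in[3/8,1/2]$. A visit to $B_i$ with reward $r$ multiplies the likelihood ratio $\mathrm d\mathbb P_{ij}/\mathrm d\mathbb P_0$ by
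$$1+\sigma_{ij}(x_t)\zeta_t,\qquad\zeta_t=\frac{2\Delta_i(r-u)}{u(1-u)}.$$
We have $|\zeta_t|\le1$. Under $\mathbb P_0$, given the past and $z_t$, the variable $\zeta_t$ has mean zero and variance at most $18\Delta_i^2$.

Let $\ell_j^t$ be the product of these factors up to round $t$, counting only the first $\lfloor b/\Delta_i^2\rfloor$ visits. Dividing $(\ell_j^t)^2$ by $1+18\Delta_i^2$ at each counted visit gives a supermartingale. Consequently,
$$\mathbb E_0\ell_j^t=1,\qquad\mathbb E_0(\ell_j^t)^2\le e^{18b}.$$
On $E$ every visit is counted. With $\bar\ell^t=\frac1M\sum_j\ell_j^t$, this gives $\frac1M\sum_j\mathbb P_{ij}(E)=\mathbb E_0[\bar\ell^n\mathbf 1_E]$. It therefore suffices to prove $\mathbb E_0|\bar\ell^n-1|\le1/4$.

In the plain version, this follows from $\sqrt{e^{18/400}-1}<1/4$.

In the coded version,
$$|\bar\ell^t-\bar\ell^{t-1}|\le|Y_t(x_t)|\,\mathbf 1[z_t\in B_i],\qquad Y_t(x):=\frac1M\sum_j\ell_j^{t-1}\sigma_{ij}(x).$$
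Condition on the previous rounds and put $V_t=M^{-2}\sum_j(\ell_j^{t-1})^2$. Independence of the signs gives $\lambda(e^{\eta|Y_t|})\le2e^{\eta^2V_t/2}$ for all $\eta>0$. By adding a multiple of $\lambda$, extend the measure on the left of (5) to a probability measure $\kappa\le2\Lambda\lambda$. Jensen's inequality yields
$$\kappa(|Y_t|)\le\inf_{\eta>0}\frac1\eta\ln\big(4\Lambda e^{\eta^2V_t/2}\big)=\sqrt{2V_t\ln(4\Lambda)}.$$
Finally, $\mathbb E_0V_t\le e^{18b}/M=M^{-1/2}$. Summing over rounds and using (6),
$$\mathbb E_0|\bar\ell^n-1|\le n\sqrt{2\ln(4\Lambda)}\,M^{-1/4}\le1/4.\qquad∎$$

### C.2 Proof of Theorem 5

Take $n=T$. Use the plain version for (a) and the coded version for (b). In the latter case, (5) holds with $\lambda$ equal to the state marginal of $d_h^{\rm unif}$.

Set $\epsilon=\mathfrak R_P(T,b)/(2T)\in(0,1/2]$. The definition of $\mathfrak R_P$ gives $\sqrt{C_P(\epsilon)bT}\ge\epsilon T$. Lemma 1 therefore provides sets with
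$$p_i\ge\frac\epsilon4,\qquad S:=\sum_ip_i\ge\frac{\epsilon^2T}{4b}.$$
If there are more than $\lceil\epsilon T/b\rceil$ sets, keep only that many. Both inequalities persist, and $N\le200T$. Take $\xi=\epsilon/32$, so that $\Delta_i\le1/8$. The resulting class has the required size, using (6) for part (b).

Fix any algorithm. By (3), its baseline regret is $R_0=\sum_i\Delta_i\mathbb E_0n_i$. Suppose that $R_0\le\xi T/32$. Some index $i$ satisfies $\Delta_i\mathbb E_0n_i\le R_0p_i/S$, and so
$$\Delta_i^2\,\mathbb E_0n_i\le R_0\,\xi/S\le b/8.$$
The variable $U=\Delta_i\sum_td_h^{\pi^t}(B_i)$ satisfies $\mathbb E_0U\le R_0$. By Markov's inequality, the event
$$E=\{n_i\le b/\Delta_i^2\}\cap\{U\le\xi T/4\}$$
has $\mathbb P_0(E)\ge3/4$. Lemma 13 gives $j$ with $\mathbb P_{ij}(E)\ge1/2$.

The sum $\sum_t(J_{ij}^\star-J_{ij}(\pi^t))$ is always nonnegative, and by (4) it is at least $\xi T/4$ on $E$. The regret under model $(i,j)$ is thus at least $\xi T/8$. In either case for $R_0$, we obtain
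$$\mathrm{Reg}_T(P,\mathcal F)\ge\frac{\xi T}{32}=\frac{\mathfrak R_P(T,b)}{2048}.$$
Since $b=1/400$ in (a) and $b\ge D/72$ in (b), both claims follow. ∎

### C.3 Proof of Corollary 7

For the upper bound, use Lemma 2 with $\epsilon=(C_{P,q}D/T)^{(q-1)/(2q-1)}$. If this number exceeds one, use $\mathfrak R_P\le T$.

For the lower bound, let $K=2^\ell$ and $\theta=2^{-(q-1)/q}$. We construct a *leaky tree*. A state in layer $h$ is a binary string of length $h-1$ or an absorbing sink, together with a fresh uniform variable in $[0,1]$. The actions are $0$ and $1$. The first $\ell$ transitions append the action to the string. Each later transition does so with probability $\theta$, and otherwise moves to the sink.

Under every policy, the probability of being outside the sink in layer $h$ is $\alpha_h=\theta^{(h-1-\ell)_+}$. Let $\mu$ spread mass $1/2$ evenly over the $2^h$ string-action pairs and mass $1/2$ evenly over the two sink-action pairs, with a uniform continuous coordinate. Every occupancy density $w$ is at most $2^{h+1}\alpha_h$ outside the sink and at most $4$ in it. Since $2^{q-1}\theta^q=1$,
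$$\mu(w^q)\le(2^{h+1})^{q-1}\alpha_h^q+4^{q-1}\le2(4K)^{q-1}.$$
Thus $C_{P,q}\le2^{1/(q-1)}\cdot4K$ for every horizon.

Take $H=\ell+1+\lceil\frac q{q-1}\log_2T\rceil$. For $\epsilon\in[1/T,1/2]$, let $j\ge0$ be largest with $\theta^j\ge2\epsilon$. Then $h=\ell+1+j\le H$, and each of the $2^h$ string-action pairs in this layer is reachable with probability at least $2\epsilon$. An $\epsilon$-cover must give each pair mass at least $\epsilon$, so
$$C_P(\epsilon)\ge K2^{j+1}\epsilon\ge2^{-q/(q-1)}K\epsilon^{-1/(q-1)}.$$
Monotonicity of $C_P$ gives $\mathfrak R_P(T,D)\ge\min\{\sqrt{C_P(\epsilon)DT},\epsilon T\}$ for every $\epsilon$. Choose $\epsilon=\min\{1/2,(KD/T)^{(q-1)/(2q-1)}\}$. ∎

## Appendix D. Proofs from Section 6

### D.1 Proof of Theorem 8

Let $\alpha=\epsilon/(4H)$, $L=\lceil\log_2(1/\alpha)\rceil$ and $\rho_j=2^j\alpha$. Fix a layer $h$. For $0\le j<L$, choose a $\rho_j$-cover $\mu_j$ of mass at most $2C_P(\rho_j)$. The measure $\sum_{j<L}\rho_j\mu_j$ has mass at most $2LG_P(\alpha)$. Normalize it to obtain $\nu_h$.

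Write $\bar\mu_j=\sum_{j\le i<L}\mu_i$, with $\bar\mu_L=0$. For an occupancy measure $d$, define
$$d_j=(d-\bar\mu_{j+1})_+-(d-\bar\mu_j)_+.$$
Then $0\le d_j\le\mu_j$ and $|d_j|\le\rho_{j+1}=2\rho_j$. The remainder $d-\sum_jd_j=(d-\bar\mu_0)_+$ has mass at most $\alpha$. For every $g$ with values in $[0,1]$, two applications of Cauchy–Schwarz give
$$d(g)\le\alpha+\sum_{j<L}\sqrt{2\rho_j\,\mu_j(g^2)}\le\alpha+2L\sqrt{G_P(\alpha)\,\nu_h(g^2)}.\tag{7}$$

Fitted Q-iteration chooses $f_H,\dots,f_1$ successively by least squares and outputs the greedy policy $\hat\pi$. By Lemma 11, completeness and a union bound, with probability at least $0.9$,
$$\nu_h\big((\mathcal E_h^f)^2\big)\le\frac{64\ln(10m^2H)}n\quad\text{for all }h.$$
Apply (2) to $\hat\pi$ and to an optimal policy $\pi^\star$, and then use (7):
$$J^\star-J(\hat\pi)\le\sum_h\big(d_h^{\hat\pi}+d_h^{\pi^\star}\big)\big(|\mathcal E_h^f|\big)\le\frac\epsilon2+32HL\sqrt{\frac{G_P(\alpha)\ln(10m^2H)}n}.$$
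A sample size of the stated order makes the last term at most $\epsilon/2$. ∎

### D.2 Proofs of Theorem 9 and Proposition 10

**Lemma 14.** *Take $\xi=5\epsilon$ in either version of the construction in Appendix C.1. An algorithm satisfying*
$$\sum_i\mathbb E_0n_i\le\frac b4\sum_i\Delta_i^{-2}$$
*does not $\epsilon$-learn $\mathcal F$.*

**Proof.** Some $i$ satisfies $\mathbb E_0n_i\le b/(4\Delta_i^2)$. If the algorithm succeeds under the baseline, then (3) and Markov's inequality show that
$$E=\{n_i\le b/\Delta_i^2\}\cap\{\Delta_id_h^{\hat\pi}(B_i)\le\epsilon\}$$
has $\mathbb P_0(E)\ge0.65$. By Lemma 13, $\mathbb P_{ij}(E)\ge0.4$ for some $j$. On $E$, inequality (4) gives $J_{ij}^\star-J_{ij}(\hat\pi)\ge3\epsilon/2$. ∎

**Proof of Theorem 9.** Use the plain version for (a) and the coded version for (b). Write $G=G_P(160\epsilon)$. For a sufficiently small $c$, both hypotheses imply $n\le bG/(3200\epsilon^2)$.

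Choose $\rho\in[160\epsilon,1)$ with $\rho C_P(\rho)\ge G/2$, and apply Lemma 1 at scale $\rho$. With $\xi=5\epsilon$, we have $\Delta_i\le1/8$ and
$$\sum_i\Delta_i^{-2}=\frac{\sum_ip_i^2}{25\epsilon^2}\ge\frac{\rho\,C_P(\rho)}{400\epsilon^2}\ge\frac{4n}b.$$
Each term is at least $64$. We can therefore keep at most $\lceil n/(16b)\rceil\le25n$ sets while the sum remains at least $4n/b$. Since $\sum_in_i\le n$, Lemma 14 proves (a).

For (b), it remains to arrange (5). Delete from each $B_i$ the pairs whose state is an atom of the state marginal of $\nu_h$. There are countably many such states and $P$ is diffuse, so the $p_i$ do not change. Let $\nu'$ be the atomless part of that marginal, and let $\lambda_0$ be the state marginal of $d_h^{\rm unif}$. Then (5) holds with $\lambda=\nu'+(1-|\nu'|)\lambda_0$. Lemma 14 and (6) complete the proof. ∎

**Proof of Proposition 10.** Take the leaky tree of Appendix C.3 with $q=2$ and $K=1$. Let $H$ be largest such that $p:=2^{-(H-1)/2}\ge40\epsilon$, so that $p<57\epsilon$. We have $C_{P,2}\le8$, and hence $G_P\le8$ by Lemma 2. Theorem 8 gives the offline bound.

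For the online bound, use layer $H$ with safe action $0$. Let the sets $B_i$ correspond to the $p^{-2}$ strings, each paired with action $1$. Then $p_i=p$. In the plain version with $\xi=5\epsilon$, the class has size at most $p^{-2}+1$, and $\sum_i\Delta_i^{-2}\ge64p^{-2}$.

Every episode ends outside the sink with probability $p$, so $T$ episodes give $\sum_i\mathbb E_0n_i\le pT$. By Lemma 14, no algorithm $\epsilon$-learns this class when $T\le p^{-3}/25$. ∎
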